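\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,microtype}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\SMAE}{\mathsf{SMAE}}
\newcommand{\opt}{\mathsf{opt}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}

\title{A Direct Proof of the Rademacher Characterization\\ of Agnostic TDS Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stavropoulos recently proved that Rademacher complexity characterizes, up to a polynomial gap, the sample complexity of agnostic testable learning with distribution shift (TDS) under the shift multiaccuracy benchmark. The learner in that proof combines multiaccuracy boosting, an identity tester, and a reduction from discrepancy testing to identity testing.

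We prove the characterization without any of these tools. Our learner picks any hypothesis that reproduces the correlations seen in the training sample, and accepts if it also reproduces them on the test sample. The analysis needs only symmetrization, concentration and the triangle inequality, and the lower bound adds a birthday argument. The upper bound also improves: if the Rademacher complexity at sample size $m$ is at most $\eps$, then $O(m+\log(1/\delta)/\eps^2)$ samples suffice, in place of $m\cdot\poly(1/\eps)\cdot\log(1/\delta)$.
\end{abstract}

\section{Introduction}

A predictor trained on one population is often used on another, from which only unlabeled data can be collected. In \emph{testable learning with distribution shift (TDS)} \cite{KSV24}, the learner may refuse to predict when the two populations differ, but it must be accurate whenever it does predict. Stavropoulos \cite{Sta26} proposed measuring accuracy by \emph{shift multiaccuracy}, and showed that the sample complexity of the resulting model is governed by Rademacher complexity \cite[Theorem~3.15]{Sta26}. This note gives a short proof of that theorem. We begin with the model, and then compare the existing proof with ours.

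\paragraph{Agnostic TDS Learning}
Fix a nonempty class $\F$ of functions $\X\to\{\pm1\}$ and a distribution $\D$ on $\X$. Throughout, $P$ is a labeled training distribution on $\X\times\{\pm1\}$ with marginal $\D$, and $Q$ is an arbitrary test distribution on $\X$. The shift multiaccuracy error of a randomized hypothesis $h$ is
\[
 \SMAE(\F,h)=\sup_{f\in\F}\Bigl(\Pr_{h,\,\x\sim Q}[h(\x)\ne f(\x)]-\Pr_{(\x,y)\sim P}[y\ne f(\x)]\Bigr).
\]

\begin{definition}[\cite{Sta26}]\label{def:tds}
An $(\eps,\delta)$-agnostic TDS learner for $\F$ under $\D$ takes independent samples from $P$ and $Q$, and either rejects, or accepts and returns a randomized hypothesis $h$. For all $P$ and $Q$ as above, both of the following must hold with probability at least $1-\delta$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item (soundness) It accepts only if $\SMAE(\F,h)\le\eps$.
\item (completeness) It accepts if $Q=\D$.
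\end{enumerate}
\end{definition}

\paragraph{The Existing Proof}
The only earlier proof we know is the one in \cite{Sta26}. Its upper bound has four stages. Uniform convergence gives an agnostic learner. Boosting \cite{TTV09,HKRR18} turns this learner into a multiaccurate hypothesis $h$. A theorem of Bun, Desai and Ferreira Pinto \cite{BDF26} gives an $\F$-identity tester, which estimates the Rademacher complexity under $Q$ before trusting the test sample. Finally, a second result of \cite{BDF26} converts a tester for $\F$ into a tester for the products $h\cdot f$, using a reweighted mixture of $\D$ and $Q$ and three separate tests. The lower bound is a reduction to the identity testing lower bound of \cite{BDF26}.

Much of this work serves to make the reductions computationally efficient, while the characterization concerns only samples. So we ask: \emph{does uniform convergence under $\D$ already give a TDS learner?}

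\paragraph{Fit and Compare}
It does, for two reasons. First, the true conditional distribution of the labels is itself a randomized hypothesis. Hence some hypothesis matches the training correlations, and any such hypothesis will do. This removes the agnostic learner and the boosting. Second, uniform convergence on the test sample is needed only for completeness, where $Q=\D$. For soundness, a bad hypothesis is exposed by a single $f\in\F$ that is fixed before the test sample is drawn, so Hoeffding's inequality suffices for every $Q$. This removes the identity tester and its conversion.

The fitting step is a minimum distance estimate in the style of Yatracos \cite{Yat85}. Hu, Peale and Reingold \cite{HPR22} studied such rules for multiaccuracy with a known marginal. Our lower bound is a shortened combination of known ideas. The use of noiseless training labels comes from \cite{Sta26}. Hiding a finitely supported distribution behind the birthday bound comes from testable learning \cite{RV23,GKK23}, and was applied to identity testing in \cite{BDF26}. The hard distribution in \cite{BDF26} is one part of a randomly split sample, whereas we use the whole sample.

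The complete proof is in Sections~\ref{sec:prelim} and~\ref{sec:proof}. Appendix~\ref{app:efficient}, which that proof does not use, gives a short derivation of the efficient reductions of \cite[Theorem~3.18]{Sta26} as well.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
We take $\eps,\delta\in(0,1/2]$ and make the usual assumption that suprema and selections are measurable. A sample is identified with its empirical distribution. We write $Q^h$ for the law of $(\x,h(\x))$, where $\x\sim Q$ and $h$ uses fresh randomness. For labeled distributions $A$ and $B$, let
\[
 \rho(A,B)=\sup_{f\in\F}\bigl|\E_A[yf(\x)]-\E_B[yf(\x)]\bigr|.
\]
This is symmetric and satisfies the triangle inequality. Since $\Pr[y\neq f(\x)]=(1-\E[yf(\x)])/2$,
\begin{equation}\label{eq:smae}
 2\,\SMAE(\F,h)=\sup_{f\in\F}\bigl(\E_P[yf(\x)]-\E_{Q^h}[yf(\x)]\bigr).
\end{equation}
When $\F=-\F$, the right-hand side equals $\rho(P,Q^h)$.

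\paragraph{Rademacher Complexity}
For independent points $\x_i\sim\D$ and independent uniform signs $\sigma_i$, define
\[
 \Rad_n=\Rad_n(\F;\D)=\E\sup_{f\in\F}\Bigl|\frac1n\sum_{i=1}^n\sigma_if(\x_i)\Bigr|.
\]
We have $\Rad_n\le\Rad_m$ for $n\ge m$: write the average of $n$ terms as the mean of its $m$-term subaverages and apply the triangle inequality. Our main tool is the textbook symmetrization bound (see \cite[Chapter~4]{Wai19}), whose proof we recall.

\begin{fact}\label{fact:sym}
Let $A$ be any labeled distribution with marginal $\D$, let $S\sim A^{\otimes n}$, and let $t>0$. Each of the following holds with probability at least $1-e^{-nt^2/2}$:
\[
 \textnormal{(a)}\quad\rho(S,A)\le2\Rad_n+t,
 \qquad\qquad
 \textnormal{(b)}\quad\rho(S,A)\ge\frac{\Rad_n}{2}-\frac1{2\sqrt n}-t.
\]
\end{fact}

\begin{proof}
Changing one example changes $\rho(S,A)$ by at most $2/n$, so by McDiarmid's inequality it suffices to bound $\E\rho(S,A)$. Let $Z_i=(y_if(\x_i))_{f\in\F}$, let $\mu$ be its mean, let $Z_i'$ be independent copies, and let $\|\cdot\|$ be the supremum norm. The signs $\sigma_iy_i$ are uniform and independent of the points, so $\Rad_n=\E\|\frac1n\sum\sigma_iZ_i\|$. Since $Z_i-Z_i'$ is symmetric,
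\[
 G:=\E\bigl\|\tfrac1n\textstyle\sum(Z_i-Z_i')\bigr\|=\E\bigl\|\tfrac1n\textstyle\sum\sigma_i(Z_i-Z_i')\bigr\|.
\]
Jensen's inequality over the $Z_i'$ and the triangle inequality now give
\[
 \E\rho(S,A)\le G\le2\Rad_n
 \qquad\text{and}\qquad
 \Rad_n-\tfrac1{\sqrt n}\le\E\bigl\|\tfrac1n\textstyle\sum\sigma_i(Z_i-\mu)\bigr\|\le G\le2\E\rho(S,A),
\]
where we used $\|\mu\|\le1$ and $\E|\frac1n\sum\sigma_i|\le1/\sqrt n$.
\end{proof}

\section{Sample Complexity Characterization}\label{sec:proof}

\begin{theorem}\label{thm:main}
For every class $\F$ and distribution $\D$:
\begin{enumerate}
\item If $\Rad_m(\F;\D)\le\eps$, then $\F$ has a $(5\eps,\delta)$-agnostic TDS learner under $\D$ that uses
\[
 n=\max\bigl\{m,\ \lceil2\ln(3/\delta)/\eps^2\rceil\bigr\}
\]
training samples and $n$ test samples.
\item If $\F=-\F$, $m\ge12/\eps^2$ and $\Rad_m(\F;\D)\ge12\eps$, then every $(\eps,0.01)$-agnostic TDS learner for $\F$ under $\D$ needs more than $\sqrt m$ test samples. This holds for any number of training samples, even if they are labeled by a fixed, known $f_0\in\F$.
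\end{enumerate}
\end{theorem}

This implies \cite[Theorem~3.15]{Sta26}. There, the first part gives error $O(\eps)$ from $O(m)\cdot\poly(1/\eps)\cdot\log(1/\delta)$ samples, and the second gives $\Omega(\sqrt m)$ under the further assumption $1\in\F$.

\subsection{Upper Bound}

The learner has two steps.
\begin{description}
\item[Fit.] Draw $S\sim P^{\otimes n}$. Choose any randomized hypothesis $h$ with $\rho(S,\D^h)\le3\eps$, and reject if there is none.
\item[Compare.] Draw $n$ test points and label them with $h$, obtaining $T\sim(Q^h)^{\otimes n}$. Accept and return $h$ if $\rho(S,T)\le6\eps$. Otherwise reject.
\end{description}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We have $\Rad_n\le\eps$ and $e^{-n\eps^2/2}\le\delta/3$. By Fact~\ref{fact:sym}(a), $\rho(S,P)\le3\eps$ except with probability $\delta/3$. Fix such an $S$. The hypothesis that labels $\x$ with a random sign of mean $\E_P[y\mid\x]$ satisfies $\D^h=P$, so the first step does not reject. Fix the $h$ that it chooses.

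\emph{Completeness.} Let $Q=\D$. By Fact~\ref{fact:sym}(a) applied to $\D^h$, we have $\rho(T,\D^h)\le3\eps$ except with probability $\delta/3$. Then $\rho(S,T)\le\rho(S,\D^h)+\rho(\D^h,T)\le6\eps$, and the learner accepts.

\emph{Soundness.} Let $\SMAE(\F,h)>5\eps$. By \eqref{eq:smae} there is an $f\in\F$, not depending on $T$, with $\E_P[yf(\x)]-\E_{Q^h}[yf(\x)]>10\eps$. By Hoeffding's inequality, $\E_T[yf(\x)]\le\E_{Q^h}[yf(\x)]+\eps$ except with probability $\delta/3$. Then
\[
 \rho(S,T)\ \ge\ \E_S[yf(\x)]-\E_T[yf(\x)]\ >\ 10\eps-3\eps-\eps\ =\ 6\eps,
\]
and the learner rejects. The three failure probabilities sum to $\delta$.
\end{proof}

\begin{remark}
The fitting step depends on $\D$, as Definition~\ref{def:tds} allows. The learner of \cite{Sta26} also depends on $\D$, through an identity tester that has $\D$ as its explicit reference distribution. Neither version of the characterization bounds the running time.
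\end{remark}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Fix $f_0\in\F$ and let $P=\D^{f_0}$. For every $Q$ and $h$,
\begin{equation}\label{eq:forced}
 \SMAE(\F,h)\le\eps\quad\Longrightarrow\quad\rho(P,Q^{f_0})\le4\eps.
\end{equation}
Indeed, taking $f=f_0$ in the definition of $\SMAE$ gives $\Pr_{h,Q}[h(\x)\ne f_0(\x)]\le\eps$, so $\rho(Q^h,Q^{f_0})\le2\eps$. Also $\rho(P,Q^h)\le2\eps$, by \eqref{eq:smae} and $\F=-\F$.

Suppose that a learner uses $k\le\sqrt m$ test samples. Draw $\x_1,\dots,\x_m$ independently from $\D$, and let $Q$ be their empirical distribution. Run the learner with fresh training samples from $P$ and with test points $\x_{i_1},\dots,\x_{i_k}$, where the indices are independent and uniform in $[m]$. We bound its acceptance probability in two ways.

\emph{Condition on the points.} The test points are now independent draws from $Q$. Moreover, $Q^{f_0}$ is a sample of size $m$ from $P$. So Fact~\ref{fact:sym}(b) gives $\rho(P,Q^{f_0})\ge6\eps-\eps/2-\eps>4\eps$, except with probability $e^{-6}<0.01$ over the points. For such $Q$, \eqref{eq:forced} shows that any acceptance violates soundness. Hence the learner accepts with probability at most $0.02$ overall.

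\emph{Condition on the indices.} They are distinct with probability at least $1-\binom k2/m\ge1/2$. In that case the test points are independent draws from $\D$, so completeness applies. Hence the learner accepts with probability at least $0.99/2$ overall, a contradiction.
\end{proof}

\begin{thebibliography}{HKRR18}

\bibitem[BDF26]{BDF26}
Mark Bun, Rathin Desai, and Renato Ferreira Pinto Jr.
Testing distributions against bounded distinguishers.
arXiv:2607.15645, 2026.

\bibitem[GKK23]{GKK23}
Aravind Gollakota, Adam R. Klivans, and Pravesh K. Kothari.
A moment-matching approach to testable learning and a new characterization of Rademacher complexity.
In \emph{STOC}, 2023. arXiv:2211.13312.

\bibitem[HKRR18]{HKRR18}
\'Ursula H\'ebert-Johnson, Michael P. Kim, Omer Reingold, and Guy N. Rothblum.
Multicalibration: Calibration for the (computationally-identifiable) masses.
In \emph{ICML}, 2018.

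\bibitem[HPR22]{HPR22}
Lunjia Hu, Charlotte Peale, and Omer Reingold.
Metric entropy duality and the sample complexity of outcome indistinguishability.
In \emph{ALT}, 2022. arXiv:2203.04536.

\bibitem[KSV24]{KSV24}
Adam R. Klivans, Konstantinos Stavropoulos, and Arsen Vasilyan.
Testable learning with distribution shift.
In \emph{COLT}, 2024.

\bibitem[RV23]{RV23}
Ronitt Rubinfeld and Arsen Vasilyan.
Testing distributional assumptions of learning algorithms.
In \emph{STOC}, 2023.

\bibitem[Sta26]{Sta26}
Konstantinos Stavropoulos.
Multiaccuracy as an error benchmark for learning with distribution shift.
arXiv:2611.19701, 2026.

\bibitem[TTV09]{TTV09}
Luca Trevisan, Madhur Tulsiani, and Salil Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy distribution.
In \emph{CCC}, 2009.

\bibitem[Wai19]{Wai19}
Martin J. Wainwright.
\emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}.
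Cambridge University Press, 2019.

\bibitem[Yat85]{Yat85}
Yannis G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Annals of Statistics}, 13(2):768--774, 1985.

\end{thebibliography}

\appendix

\section{Connection to Identity Testing}\label{app:efficient}

Our proof bypasses the equivalence between TDS learning and identity testing. That equivalence also preserves running time, so we show separately how to recover it.

Call $Q$ \emph{$\eps$-far} if $|\E_Q[f]-\E_\D[f]|>\eps$ for some $f\in\F$. An $\F$-identity $(\eps,\delta)$-tester \cite{BDF26} takes samples from $Q$ and, with probability at least $1-\delta$, accepts if $Q=\D$ and rejects if $Q$ is $\eps$-far. We charge unit time for drawing a sample or a random index. As usual, a hypothesis produced in time $T$ can be evaluated in time $\poly(T)$.

\begin{theorem}[{\cite[Theorem~3.18]{Sta26}}]
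For every class $\F$ and distribution $\D$:
\begin{enumerate}
\item Take an $\F$-identity $(\eps,0.01)$-tester with time $T_{\rm test}$ and $m_{\rm test}$ samples. Take also an agnostic learner under $\D$ with time $T_{\rm train}$ and $m_{\rm train}\ge1$ samples, whose error is at most $\opt+\eps$ with probability $0.99$, where $\opt$ is the infimum of the errors in $\F$. Together they yield an $(O(\eps),\delta)$-agnostic TDS learner with time $O(T_{\rm test})\poly(T_{\rm train},1/\eps)\log(1/\delta)$ and $(O(m_{\rm test})+m_{\rm train}\poly(1/\eps))\log(1/\delta)$ samples.
\item If $\F=-\F$ and $1\in\F$, then an $(\eps,0.01)$-agnostic TDS learner yields an $\F$-identity $(O(\eps),\delta)$-tester, at the cost of a factor $O(\log(1/\delta))$ in time and samples.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 2, run the learner on training points from $\D$, all labeled $1$. By \eqref{eq:forced} with $f_0=1$, its decision is a $(4\eps,0.01)$-tester, and a majority vote amplifies it. For part 1, we give efficient versions of our two steps.

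\medskip\noindent\textbf{Fit.}
This is the boosting argument of \cite{TTV09,HKRR18}. Run the agnostic learner $O(\log(1/\eps))$ times, keep the best output on $\poly(1/\eps)$ validation samples, and fix its coins. This routine returns a function $c:\X\to\{\pm1\}$ with expected error $\opt+O(\eps)$.

Work in $L^2(\D)$, with $\eta(\x)=\E_P[y\mid\x]$, $g_1=0$, $r_t=\eta-g_t$ and $K=\lceil1/\eps^2\rceil$. In round $t\le K$, take fresh training samples and replace each label, with probability $1/2$, by a random sign of mean $-g_t(\x)$. A function $c$ then has error $1/2-\langle c,r_t\rangle/4$. So the routine returns $c_t$ with
\[
 \sup_{f\in\F}\langle f,r_t\rangle\le\E\bigl[\langle c_t,r_t\rangle\mid g_t\bigr]+O(\eps).
\]
Let $g_{t+1}$ be $g_t+\eps c_t$ clipped to $[-1,1]$. Clipping cannot increase the distance to $\eta$, so $\|r_{t+1}\|^2\le\|r_t\|^2-2\eps\langle c_t,r_t\rangle+\eps^2$. Summing gives $\frac1K\sum_t\langle c_t,r_t\rangle\le\eps$. Thus $W=\frac1K\sum_t\sup_f\langle f,r_t\rangle\in[-2,2]$ has mean at most $O(\eps)$.

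Repeat this process independently $O(\log(1/\delta)/\eps^2)$ times. Let $h$ choose a uniformly random run and $t\le K$, and output a sign of mean $g_t(\x)$. One evaluation takes time $\poly(T_{\rm train},1/\eps)$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:fit}
 \sup_{f\in\F}\bigl(\E_P[yf(\x)]-\E_{\D^h}[yf(\x)]\bigr)\le(\text{average of $W$ over the runs})\le O(\eps).
\end{equation}

\medskip\noindent\textbf{Compare.}
In place of the reweighting of \cite[Lemma~4.7]{BDF26}, we pool the two distributions, as in the proof of \cite[Theorem~1.6]{BDF26}, and multiply the label by $h$. Draw a uniform sign $s$. Draw $\x$ from $Q$ if $s=1$ and from $\D$ otherwise, and set $z=s\,h(\x)$. Let $M_b$ be the law of $\x$ given $z=b$, taking $M_b=\D$ if $\Pr[z=b]=0$. For each $f\in\F$,
\begin{equation}\label{eq:pool}
 \frac{\E_{Q^h}[yf(\x)]-\E_{\D^h}[yf(\x)]}{2}=\E[zf(\x)]
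 =\E[z]\E_\D[f]+\sum_{b=\pm1}b\Pr[z=b]\bigl(\E_{M_b}[f]-\E_\D[f]\bigr).
\end{equation}
Draw $\max\{4m_{\rm test},\lceil12/\eps^2\rceil\}$ pairs $(\x,z)$. The average of $z$ is within $\eps$ of $\E[z]$ with probability at least $0.99$. Reject if this average exceeds $\eps$ in absolute value. Otherwise each value $b$ of $z$ occurs at least $m_{\rm test}$ times, and given the values of $z$, the corresponding points are independent draws from $M_b$. Run the identity tester on each of the two groups, and accept if both runs accept.

If $Q=\D$, then $z$ is uniform and independent of $\x$. So $M_1=M_{-1}=\D$, and we accept with probability at least $0.97$. If $\rho(\D^h,Q^h)>6\eps$, then by \eqref{eq:pool} either $|\E[z]|>2\eps$ or some $M_b$ is $\eps$-far, and we reject with probability at least $0.99$. A majority of $O(\log(1/\delta))$ repetitions reduces the error probability to $\delta/2$. Finally, if $\rho(\D^h,Q^h)\le6\eps$, then \eqref{eq:smae} and \eqref{eq:fit} give $\SMAE(\F,h)\le O(\eps)$.

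In total we make $\poly(1/\eps)\log(1/\delta)$ calls to the learner and $O(\log(1/\delta))$ calls to the tester. The comparison draws $O((m_{\rm test}+1/\eps^2)\log(1/\delta))$ points and evaluates $h$ once on each. This gives the stated bounds.
\end{proof}

\end{document}
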